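# What the meeting of two cross-validation curves certifies as studies accumulate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a classifier is learned from m studies, cross-study validation (CSV) reports a larger error than randomized cross-validation (RCV), and the gap closes as studies accumulate. Chang and Geman asked how this convergence can be turned into an interval for the optimal error rate and a criterion for having enough data. We answer in their model, which has two classes, i.i.d. studies and unlimited samples within each study. Average the curves over their last w ≤ m/2 points. At a fixed confidence level, the optimal rate can be located, for every population, within the average gap plus a margin of order min{m^(−1/3), (mw)^(−1/4)}. For large m, no function of these points does better in the worst case, even when the curves coincide exactly. We also find the worst-case order of the margin at all sufficiently high confidence levels. The main tool is a tail bound for CSV that is sharp up to constants, including the one in its exponent. It applies in finite samples to any rule that thresholds a sum of single-study scores. For this class of rules, the worst-case mean absolute error of leave-one-out, as an estimate of the error of the classifier trained on m−1 studies, has exact order m^(−1/3).

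Key words: Classification, cross-study validation, Bayes error, confidence interval, leave-one-out, noise sensitivity.

## 1 Introduction

An investigator who has pooled m studies can estimate prediction error in two ways. RCV ignores study membership when the data are split, whereas CSV holds out one whole study at a time. Chang and Geman (2015) analyzed both, with studies drawn independently from a population and each large enough for its distribution to be known. They proved that $e_{CSV}(m)\ge e_{RCV}(m)$, that the mean of $e_{RCV}(m)$ is nondecreasing, and that both curves approach the Bayes rate $e_{opt}$ of the population.

They left the practical question open. It is natural to stop collecting studies once the curves meet, but a limit theorem does not say what has been established at that moment. They asked whether $e_{opt}$ can be estimated from the history of the curves, whether there is an interval estimate, and how the stopping criterion should be quantified.

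Bracketing an optimal value between an in-sample and an out-of-sample estimate is familiar in stochastic programming [Mak, Morton and Wood (1999)], where the second estimate uses fresh data. The difficulty here is that CSV is a leave-one-out estimate, and its m terms can be strongly dependent. Trippa et al (2015) treat cross-study statistics with a Bayesian model. We seek guarantees that hold for every population.

The distribution-free theory of leave-one-out begins with Rogers and Wagner (1978); see also Kearns and Ron (1999). The closest result is that of Devroye and Wagner (1979). For potential function rules, under conditions on the potential, they bounded the mean square error by $O(m^{-1/2})$ and showed that this order cannot be improved; see Devroye, Györfi and Lugosi (1996, Chapter 24). Through Chebyshev's inequality this gives accuracy $m^{-1/4}$. Recent work on the limits of cross-validation, in which majority vote is a central example, is likewise stated in mean square [Nachum, Urbanke and Weinberger (2026)]. The exponential bounds of Bousquet and Elisseeff (2002) require uniform stability, which the pooled Bayes rule lacks.

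It turns out that the worst-case mean square is driven by rare events and gives the wrong scale for a confidence interval. Suppose the curves are averaged over their last $w\le m/2$ points, and put

$$\rho=\min\{m^{-1/3},\,(mw)^{-1/4}\}.$$

We prove three results in the model of Chang and Geman. The lower bounds are for large m.

1. *In the worst case, averaged CSV differs from the averaged true error of the classifiers it evaluates by order $\rho$.* We obtain matching tail bounds. The upper bound holds for every additive rule, also with finite samples.

2. *There is a confidence interval for $e_{opt}$ whose length is at most the average gap plus an explicit margin, of order $\rho$ at a fixed level.* At all sufficiently high confidence levels, no interval computed from the m studies can guarantee a margin of smaller order.

3. *For intervals computed from these w points of the curves, a margin of order $\rho$ is necessary even if the gap is zero at every one of them.*

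Thus a single meeting of the curves certifies accuracy $m^{-1/3}$. The order improves only after they have stayed together for more than $m^{1/3}$ studies. It reaches $m^{-1/2}$ only when they have stayed together for a fixed fraction of all the studies.

The upper bound borrows three ideas. The first is the noise sensitivity theorem of Peres (2004). The second is the pairing of a forward and a reverse martingale, which Aden-Ali et al (2023) used to convert leave-one-out bounds into risk bounds; this alone handles w proportional to m. The third is the comparison of cross-validation with a hold-out estimate by convexity, as in Blum, Kalai and Langford (1999). The new step combines them by writing a smoothed leave-one-out estimate as a telescoping sum of hold-out estimates of geometrically growing size.

The model is set out in §2 and the theorems in §3. Two populations that explain the rates appear in §4, a discussion in §5, and the proofs in §6.

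## 2 Mathematical Formulation

A study z has class probabilities $p_z(1),p_z(2)$ and class-conditional densities $f_z(\cdot|1),f_z(\cdot|2)$. A *population* is a law for the study variable Z, and $Z_1,Z_2,\dots$ are i.i.d. with this law. Write

$$g_z(x)=p_z(1)f_z(x|1)-p_z(2)f_z(x|2),\qquad \|g_z\|_1\le 1.$$

A classifier h takes the value $+1$ for class 1 and $-1$ for class 2. Its errors in study z and in the population are

$$\ell(h,z)=\frac12-\frac12\int h\,g_z,\qquad e(h)=\mathbb E\,\ell(h,Z).$$

The pooled Bayes classifier $h_k$ chooses class 1 where $\sum_{i\le k}g_{Z_i}>0$. Let $h_{k,-j}$ be the same classifier with study j omitted. Then

$$e_{RCV}(k)=\frac12-\frac1{2k}\Big\|\sum_{i\le k}g_{Z_i}\Big\|_1,\qquad e_{CSV}(k)=\frac1k\sum_{j\le k}\ell(h_{k,-j},Z_j),\qquad e_{opt}=\frac12-\frac12\|\mathbb E g_Z\|_1 .$$

Since CSV at stage k trains on $k-1$ studies, we compare it with the random variable

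$$e_{true}(k)=e(h_{k-1})\ \ge\ e_{opt}.$$

Throughout, $1\le w\le m/2$ and $n=m-w$. The *window* is $\{n+1,\dots,m\}$. Averages over the window are written $\bar e_{RCV}$, $\bar e_{CSV}$ and $\bar e_{true}$. The average gap $\bar G=\bar e_{CSV}-\bar e_{RCV}$ is nonnegative by Theorem 1 of Chang and Geman. An interval computed from the studies is *honest at level $1-\alpha$* if it contains $e_{opt}$ with probability at least $1-\alpha$ for every population.

We also allow a more general setting. Each z determines a real measurable score $s_z(x)$ and a probability measure on labeled observations, and $\ell(h,z)$ is the error of h under that measure. An *additive rule* chooses class 1 where $\sum_i s_{Z_i}(x)>0$. The quantities $e_{CSV}$ and $e_{true}$ are defined as before.

The pooled Bayes rule is the case $s_z=g_z$. For finite samples, let Z be a study's data set and test on its empirical distribution. The score may then be a difference of density estimates or the output of any learner trained within that study. With one observation per study, additive rules include all fixed-kernel and fixed-partition histogram rules.

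The letters c and C denote positive absolute constants, which may change between occurrences.

## 3 Results

We first ask how far CSV can be from the error it is meant to estimate. Let

$$\Psi(\epsilon)=\min\Big\{\frac1{\sqrt{m\epsilon^{3}}},\ \frac1{\sqrt{mw\epsilon^{4}}}\Big\}.$$

**Theorem 1.** *(a) For every additive rule, every population and $0<\epsilon\le1$,*

$$\mathbb P\big(|\bar e_{CSV}-\bar e_{true}|>\epsilon\big)\le C\,\Psi(\epsilon)\,e^{-cw\epsilon^2}.$$

*(b) There are absolute constants $m_0$ and $\epsilon_0>0$ such that, if $m\ge m_0$ and $0<\epsilon\le\epsilon_0$, then for the pooled Bayes rule and some population with $\bar e_{true}=e_{opt}=1/2$,*

$$\mathbb P\big(\bar e_{CSV}<e_{opt}-\epsilon\big)\ge c\,\min\{1,\Psi(\epsilon)\}\,e^{-Cw\epsilon^2}.$$

Integrating over $\epsilon$ shows that the worst-case value of $\mathbb E|\bar e_{CSV}-\bar e_{true}|$ has order $\rho$. Part (b) shows that the tail is attained on the optimistic side, although CSV is pessimistic for $e_{opt}$ on average.

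For $w=1$, part (a) gives both the classical mean square order $m^{-1/2}$ and the smaller confidence width $m^{-1/3}$. Suppose, as in the setting of Devroye and Wagner, that deleting one study changes a prediction with probability $O(m^{-1/2})$. Then Markov's inequality transfers the bound from $e(h_{m-1})$ to $e(h_m)$.

We turn to the interval. For $0<\alpha<1/2$, put $M=\alpha^2m$ and

$$\Delta=\begin{cases}M^{-1/3}, & w\le M^{1/3},\\[2pt] (Mw)^{-1/4}, & M^{1/3}<w\le M,\\[2pt] \min\Big\{1,\sqrt{\dfrac{1+\log(w/M)}{w}}\Big\}, & w>M.\end{cases}$$

For fixed $\alpha$, $\Delta$ has the same order as $\rho$.

**Theorem 2.** *Consider the pooled Bayes rule.*

*(a) For every population, with probability at least $1-\alpha$, the interval*

$$\Big[\bar e_{RCV}-\sqrt{2\log(2/\alpha)/m},\ \ \bar e_{CSV}+C\Delta\Big]\cap[0,1]$$

*contains both $e_{opt}$ and $\bar e_{true}$. Its length is always at most $\bar G+C\Delta$.*

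*(b) There is an absolute constant $\alpha_0>0$ such that, for $m\ge m_0$ and $\alpha\le\alpha_0$, some population has the following property. Every interval that is honest at level $1-\alpha$, even one computed from the full distributions of all m studies, has length at least $\bar G+c\Delta$ with probability at least $\alpha$.*

So $\Delta$ is the order of the smallest margin over the gap that can be guaranteed. The population in part (b) has a large gap, and one might hope that less is needed once the curves have actually met. For intervals based on the curves, this is false.

**Theorem 3.** *Consider the pooled Bayes rule and fix $\eta>0$. There are $c_\eta>0$ and $m_\eta$ such that, for $m\ge m_\eta$, $1\le w\le m/2$ and $0\le\gamma\le1/4$, there are populations P and Q with*

$$e_{opt}(P)-e_{opt}(Q)\ge\gamma+c_\eta\,\rho$$

*whose samples can be coupled as follows. With probability at least $1-\eta$, at every point of the window, the two samples have the same $e_{RCV}$, the same $e_{CSV}$, and gap exactly $\gamma$.*

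*Consequently, under either population, an interval that is honest at level $1-\alpha$ and depends only on the curves in the window has length at least $\bar G+c_\eta\rho$ with probability at least $1-2\alpha-\eta$.*

These results favor the longest window. There the martingale argument of Aden-Ali et al gives explicit constants, and repeated inspection costs little.

**Corollary (a stopping rule).** *Consider the pooled Bayes rule and fix $\epsilon>0$. At $m=2^i$, $i\ge1$, take $w=m/2$ and $L_i=\log(2i(i+1)/\alpha)$, and form*

$$I_i=\Big[\bar e_{RCV}-\sqrt{2L_i/m},\ \ \bar e_{CSV}+2\sqrt{L_i/m}\Big].$$

*Stop when $I_i$ has length at most $\epsilon$. For every population, the rule stops almost surely. With probability at least $1-\alpha$, the final interval contains both $e_{opt}$ and the population error of the randomized classifier that uses $h_{k-1}$ with k uniform on the window.*

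## 4 Examples

Our examples have one-dimensional observations and equal class probabilities. Take finitely many disjoint unit intervals. Let $\phi_i$ equal $+1$ on the left half of the ith interval, $-1$ on its right half, and 0 elsewhere. Given a vector v with $\|v\|_1\le1$, put $g=\sum_iv_i\phi_i$ and

$$f(\cdot|1)=2g^++(1-\|v\|_1)f_0,\qquad f(\cdot|2)=2g^-+(1-\|v\|_1)f_0,$$

where $f_0$ is a fixed density. This study has signed density g, so a random vector defines a population. If study j has vector $v_j$ and $S_k=v_1+\dots+v_k$, then

$$1-2e_{RCV}(k)=\frac{\|S_k\|_1}{k},\quad 1-2e_{CSV}(k)=\frac1k\sum_{j\le k}\langle v_j,\operatorname{sgn}(S_k-v_j)\rangle,\quad 1-2e_{opt}=\|\mathbb Ev\|_1. \tag{4.1}$$

Here $\operatorname{sgn}0=0$, because the classifier is constant on a tied interval and $\int\phi_i=0$. Coordinate vectors are denoted by $\delta$.

In both examples, study j has a *block* $b_j$, uniform on $\{1,\dots,B\}$ with $4\le B\le m$, and an independent fair sign $\xi_j$. Put

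$$T_b(k)=\sum_{j\le k}\xi_j\mathbb 1\{b_j=b\}.$$

**Example 1. The curves meet too early.** Let $v=\xi\delta_b$. Every classifier has population error 1/2. If $|T_b(m)|\ge2$ for all b, then removing a study changes no prediction, so $e_{CSV}(m)=e_{RCV}(m)$. By Lemma 4 below, this fails with probability at most $CB^{3/2}/\sqrt m$, while $\mathbb E\,e_{RCV}(m)\le\frac12-\frac14\sqrt{B/m}$.

Take B to be a small multiple of $m^{1/3}$. The curves then usually coincide, although RCV is too low by order $m^{-1/3}$. CSV is unbiased here, but it corrects the optimism of RCV only through occasional large jumps, which occur when a block is nearly tied. Theorem 3 is built on this example.

**Example 2. CSV is occasionally far too low.** Divide each block into N cells, and give each study an independent uniform cell $\nu$. For a small $\tau>0$, let

$$v=\xi\Big[(1-\tau)\delta_{b,\nu}-\frac\tau N\sum_{\nu'=1}^N\delta_{b,\nu'}\Big].$$

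Again every classifier has population error 1/2. Except with probability $m^2/N$, the m studies occupy distinct cells. In that case the prediction in the cell of a held-out study j is $-\operatorname{sgn}(T_{b_j}(k)-\xi_j)$. When its block is tied, this equals $\xi_j$, so all the studies in that block are predicted correctly at once. The jumps of CSV now point downward. This example gives Theorems 1(b) and 2(b).

## 5 Discussion

The criterion suggested by Chang and Geman is sound once a margin is added, and the margin depends on how long the curves have been tracked. Tracking also changes the cost of high confidence. With one point, the margin grows like $\alpha^{-2/3}$. With half the history, it grows like $\sqrt{\log(1/\alpha)}$.

The lower bounds are worst-case statements, and their populations depend on m. A particular population may behave better. Theorem 3 restricts only procedures that see the window of the two curves. We have not optimized the constants in Theorems 1–3.

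In finite samples, Theorem 1(a) still gives a confidence interval for the true error of an additive rule. The lower limit for $e_{opt}$, however, uses the large-sample model. We have not treated more than two classes, or non-additive learners such as logistic regression fitted to the pooled data.

## 6 Proofs

A *kernel* of order k is a measurable function $u(z_1,\dots,z_{k-1};z)$ with $|u|\le1$ that is symmetric in its first $k-1$ arguments. Expectations of kernels are taken at i.i.d. arguments. Let $u^\circ$ be u minus its mean over the last argument, and define

$$D_k(u)=\frac1k\sum_{j\le k}u^\circ(Z_{-j};Z_j),$$

where $Z_{-j}$ lists $Z_1,\dots,Z_k$ without $Z_j$. Let $\ell_k$ be the kernel that gives the error on z of the additive rule trained on $z_1,\dots,z_{k-1}$.

Let $R_tu$ be the average of u when each of its first $k-1$ arguments is independently replaced, with probability t, by a fresh study. Then $R_sR_t=R_{s+t-st}$, and $R_t$ commutes with centering.

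The first lemma is the theorem of Peres (2004) in the form we need. We include the short proof.

**Lemma 1.** *For integers $r\ge1$ and $j\le k$,*

$$\mathbb E|\ell_k-R_{1/r}\ell_k|\le r^{-1/2},\qquad \mathbb E|e(h_{k,-j})-e(h_{k-1})|\le(k-1)^{-1/2}.$$

**Proof.** Fix x. Assign the $k-1$ training indices independently and uniformly to r groups, and draw two independent studies for each index. For $\sigma\in\{-1,1\}^r$, let $\sigma_i$ select which of the two copies is used throughout group i.

Given the groups and the studies, the prediction $F(\sigma)\in\{-1,1\}$ at x thresholds an affine function of $\sigma$. It is therefore monotone in each coordinate. For uniform $\sigma$, the probability that flipping $\sigma_i$ changes F is thus $|\mathbb E_\sigma\,\sigma_iF(\sigma)|$. By the Bessel and Cauchy–Schwarz inequalities, the average of these r probabilities is at most $r^{-1/2}$.

Unconditionally, flipping a given coordinate resamples each study independently with probability $1/r$. So this resampling changes the prediction at x with probability at most $r^{-1/2}$. Integrating over the test observation and applying Jensen's inequality gives the first claim.

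For the second, use $k-1$ singleton groups. By symmetry, replacing any one study changes the prediction with probability at most $(k-1)^{-1/2}$. The classifiers $h_{k,-j}$ and $h_{k-1}$ differ by at most one such replacement. □

Let $\Phi(x)=\cosh x-1$. The next lemma expresses the leave-one-out error of a resampled kernel as an averaged hold-out error.

**Lemma 2.** *For any kernel u, $0<t\le1$ and $0\le\lambda\le kt/2$,*

$$\mathbb E\,\Phi\big(\lambda D_k(R_tu)\big)\le\frac{2\lambda^2\,\mathbb Eu^2}{kt}\exp\Big(\frac{2\lambda^2}{kt}\Big).$$

**Proof.** Let J contain each index in $\{1,\dots,k\}$ independently with probability t. Form $Z^J$ by replacing the studies in J with fresh ones, and put

$$H=\sum_{j\in J}u^\circ(Z^J_{-j};Z_j).$$

Given $Z_1,\dots,Z_k$, the event $\{j\in J\}$ is independent of $Z^J_{-j}$. Hence

$$D_k(R_tu)=\frac1{kt}\,\mathbb E[H\mid Z_1,\dots,Z_k].$$

Given $(J,Z^J)$, the terms of H are independent, centered and bounded by 2. Let V be the sum of their conditional variances, so that $V\le|J|$. Since $Z^J$ is an i.i.d. sample independent of J, we also have $\mathbb E[V|J]\le|J|\,\mathbb Eu^2$.

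Put $a=\lambda/(kt)\le1/2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\mathbb E[\Phi(aH)\mid J,Z^J]\le e^{a^2V}-1\le a^2Ve^{a^2|J|}.$$

Finally,

$$\mathbb E\big[|J|e^{a^2|J|}\big]=kt\,e^{a^2}\big(1+t(e^{a^2}-1)\big)^{k-1}\le2kt\,e^{2a^2kt}.$$

Jensen's inequality completes the proof. □

**Lemma 3.** *If $t=2^{-I}$ for an integer $I\ge0$, and $0\le\lambda\le kt/14$, then*

$$\mathbb E\,\Phi\big(\lambda D_k(R_t\ell_k)\big)\le\frac{140\lambda^2}{k\sqrt t}\exp\Big(\frac{98\lambda^2}{kt}\Big).$$

**Proof.** Let $t_i=2^{-i}$ and $u_0=\ell_k$. For $i\ge1$, let $u_i=\ell_k-R_{1/(2^i-1)}\ell_k$. Since $R_{t_i}R_{1/(2^i-1)}=R_{t_{i-1}}$, the following sum telescopes:

$$R_t\ell_k=\sum_{i=0}^IR_{t_i}u_i .$$

Each $u_i$ is a kernel, and $\mathbb Eu_i^2\le\sqrt{2t_i}$ by Lemma 1.

The weights $\theta_i=\frac17(t/t_i)^{1/4}$ have sum less than 1. Since $\Phi$ is convex and vanishes at 0,

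$$\mathbb E\,\Phi\big(\lambda D_k(R_t\ell_k)\big)\le\sum_i\theta_i\,\mathbb E\,\Phi\Big(\frac\lambda{\theta_i}D_k(R_{t_i}u_i)\Big).$$

We have $\lambda/\theta_i\le kt_i/2$ and $\theta_i^2t_i\ge t/49$. By Lemma 2, the ith term is at most

$$\frac{14\sqrt2\,\lambda^2}{k\sqrt t}\Big(\frac t{t_i}\Big)^{1/4}\exp\Big(\frac{98\lambda^2}{kt}\Big).$$

Summing over i proves the lemma. □

**Proof of Theorem 1(a).** The bound is trivial if $\epsilon<1/m$, so assume otherwise. Put $s=\max\{w,1/\epsilon\}\le m$, so that $\Psi(\epsilon)=1/(\epsilon^2\sqrt{ms})$. Choose $t=2^{-I}$ with $s/(2m)<t\le s/m$.

Let $\mathcal G_k$ be the σ-field of events determined by $Z_1,\dots,Z_m$ that are invariant under permutations of the first k studies. These σ-fields decrease with k. Define

$$d_k=(\ell_k-R_t\ell_k)^\circ(Z_1,\dots,Z_{k-1};Z_k),\qquad d_k'=d_k+e_{true}(k)-\mathbb E[d_k+e_{true}(k)\mid\mathcal G_k].$$

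By symmetry, $\mathbb E[d_k|\mathcal G_k]=D_k(\ell_k-R_t\ell_k)$ and $D_k(\ell_k)=e_{CSV}(k)-\mathbb E[e_{true}(k)|\mathcal G_k]$. Therefore

$$e_{CSV}(k)-e_{true}(k)=D_k(R_t\ell_k)+d_k-d_k'. \tag{6.1}$$

*The smoothed term.* Let $\bar D$ be the window average of $D_k(R_t\ell_k)$. In the window, $k-1\ge m/2$. Lemma 3 and convexity give

$$\mathbb E\,\Phi(\lambda\bar D)\le\frac{280\lambda^2}{m\sqrt t}\exp\Big(\frac{196\lambda^2}{mt}\Big),\qquad 0\le\lambda\le mt/28.$$

For $x\ge0$ we have $\Phi(x)=8\sinh^2(x/4)\cosh^2(x/4)\ge x^2e^{x/2}/8$. Markov's inequality with $\lambda=mt\epsilon/1568$ now yields

$$\mathbb P(|\bar D|>\epsilon/2)\le\frac{C}{m\sqrt t\,\epsilon^2}\,e^{-cmt\epsilon^2}\le C\Psi(\epsilon)e^{-cw\epsilon^2}.$$

*The other two terms.* The $d_k$ are martingale differences in increasing order of k. The variable $d_k'$ is $\mathcal G_{k-1}$-measurable and has mean zero given $\mathcal G_k$, so the $d_k'$ are martingale differences in decreasing order of k. Both are bounded by 5. Since $(k-1)^{-1/2}\le2\sqrt t$, Lemma 1 gives $\mathbb E|d_k|\le2\sqrt t$ and $\mathbb E|d_k'|\le6\sqrt t$.

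Let $\Sigma$ be the window sum of either sequence, and put $x=w\epsilon/4$. If $w\epsilon<80$, then

$$\mathbb P(|\Sigma|>x)\le24\sqrt t/\epsilon\le24\,s\epsilon\,\Psi(\epsilon)\le C\Psi(\epsilon).$$

This suffices, because $w\epsilon^2<80$.

If $w\epsilon\ge80$, then $s=w$ and $x\ge20$. By Doob's inequality, the partial sums reach $x/2$ in absolute value with probability at most $120w\sqrt t/x^2$. When they first do so, their absolute value is at most $x/2+5\le3x/4$. To finish beyond x, they must move by a further $x/4$. Applying Azuma's inequality conditionally at this stopping time gives

$$\mathbb P(|\Sigma|>x)\le\frac{120w\sqrt t}{x^2}\cdot2\exp\Big(-\frac{(x/4)^2}{50w}\Big)\le C\Psi(\epsilon)e^{-cw\epsilon^2}.$$

The claim follows from (6.1). □

The lower bounds need some estimates for the walks $T_b$. In the next lemma, the pairs $(b_j,\xi_j)$ are i.i.d., each sign is fair and independent of its block, and each block mentioned has probability $p\le1/4$. Let $A_b$ be the event that $|T_b(k)|\le1$ for some $n\le k\le m$.

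**Lemma 4.**

*(i) $c(1+pk)^{-1/2}\le\mathbb P(T_1(k)=0)\le C(1+pk)^{-1/2}$.*

*(ii) $\mathbb E|T_1(k)|\le\sqrt{pk}$, and $\mathbb E|T_1(k)|\ge\frac12\sqrt{pk}$ if $pk\ge1$.*

*(iii) With $\beta=(3+4\sqrt{pw})/\sqrt{pn}$, we have $\mathbb P(A_1)\le\beta$ and $\mathbb P(A_1\cap A_2)\le\beta^2$.*

**Proof.** One step of $T_1$ has characteristic function $1-p(1-\cos x)$. On $[-\pi,\pi]$, this lies between $e^{-px^2}$ and $e^{-2px^2/\pi^2}$. Fourier inversion gives (i), and shows that every atom of $T_1(n)$ has mass at most $(pn)^{-1/2}$.

One step of $(T_1,T_2)$ has characteristic function $1-p(1-\cos x)-p(1-\cos y)\ge0$. The same calculation bounds the atoms of $(T_1(n),T_2(n))$ by $(pn)^{-1}$.

Let $K_b=\max_{n\le k\le m}|T_b(k)-T_b(n)|$. These variables are independent of the first n studies, and $\|K_b\|_2\le2\sqrt{pw}$ by Doob's inequality. The event $A_b$ confines $T_b(n)$ to $3+2K_b$ values. This and the Cauchy–Schwarz inequality prove (iii).

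For (ii), write $T=T_1(k)$ and use $\mathbb ET^2=pk$, $\mathbb ET^4\le pk+3(pk)^2$ and $\mathbb E|T|\ge(\mathbb ET^2)^{3/2}/(\mathbb ET^4)^{1/2}$. □

In Example 2, let $\bar Y$ be the window average of

$$Y(k)=-\frac1k\sum_{j\le k}\xi_j\operatorname{sgn}\big(T_{b_j}(k)-\xi_j\big).$$

When the cells are distinct, (4.1) gives

$$1-2\bar e_{CSV}\ge\bar Y-2\tau. \tag{6.2}$$

**Lemma 5.** *There are absolute constants $A\ge10$ and $c_1>0$ with the following property. Let $B\ge4$ and $1\le q\le\min\{\lceil w/2\rceil,\,m/(100B)\}$ be integers such that*

$$\kappa:=\frac1B\Big(1+\frac w{Bq}\Big)^{-1/2}\ge A\sqrt{B/m}.$$

*Put $\omega=\sqrt{(B+w)/m}$. Then $\mathbb P(\bar Y\ge c_1\kappa)\ge c\,\omega e^{-3q}$. If $q=1$, this probability is at least $c\min\{1,B\omega\}$.*

**Proof.** Let $p=1/B$. Since $\kappa\le1$, we have $pm\ge A^2$. Let $n_b(k)$ be the number of the first k studies that lie in block b. Always $\xi\operatorname{sgn}(T-\xi)\le\xi\operatorname{sgn}T$, and the left side equals $-1$ if $T=0$. Hence

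$$kY(k)\ge\sum_bn_b(k)\mathbb 1\{T_b(k)=0\}-\sum_b|T_b(k)|. \tag{6.3}$$

*One block is tied often.* Let $U(s)=\sum_{0\le k<s}\mathbb P(T_1(k)=0)$. By Lemma 4(i), $U(s)$ is within constant factors of $s/\sqrt{1+ps}$. If O counts the zeros of $T_1$ at s consecutive times, the Markov property gives $\mathbb EO^2\le2U(s)\,\mathbb EO$.

Apply this to the first $w_1=\lceil w/2\rceil$ times in the window. The walk has a zero there with probability at least

$$\frac{\mathbb EO}{2U(w_1)}\ge c\sqrt{\frac{1+pw}{pm}}=c\,\omega.$$

At the first such zero, at least $w_1$ times in the window remain, counting the present one.

Put $s=\lfloor w_1/q\rfloor$, so that $w/(4q)\le s\le w/q$. By the Paley–Zygmund inequality, a walk started at zero collects $\lceil U(s)/2\rceil$ zeros within its first s times with probability at least 1/8. After the last of these zeros, it stays at zero for one more step with probability at least 3/4, and we can start again. Repeating q times shows that the event

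$$E_1=\big\{T_1\text{ has at least }c\,w(1+pw/q)^{-1/2}\text{ zeros in the window}\big\}$$

has probability at least $c\,\omega(3/32)^q\ge c\,\omega e^{-3q}$.

*The negative term in (6.3) stays small.* For $p\le1/4$, the chain $|T_1|$ is stochastically monotone. It can therefore be represented as an increasing function of independent uniform variables. In this representation $E_1$ is a decreasing event. The inequality of Harris (1960) says that increasing functions of independent variables are nonnegatively correlated, so

$$\mathbb E\big[|T_1(k)|\,\big|\,E_1\big]\le\mathbb E|T_1(k)|\le\sqrt{pm}.$$

Given all block labels and the signs in block 1, the mean of $\sum_{b\ne1}|T_b(k)|$ is at most $\sum_b\sqrt{n_b(k)}\le\sqrt{Bm}$. Thus the window average $\bar W$ of $k^{-1}\sum_b|T_b(k)|$ satisfies $\mathbb E[\bar W|E_1]\le3\sqrt{B/m}$. Define

$$F_1=E_1\cap\{\bar W\le6\sqrt{B/m}\}\cap\{n_1(n)\ge pm/4\}.$$

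By the Markov and Chernoff inequalities,

$$\mathbb P(F_1)\ge\tfrac12\mathbb P(E_1)-e^{-pm/16}\ge c\,\omega e^{-3q}.$$

The last step holds for large A, because $\omega\ge(pm)^{-1/2}$, $q\le pm/100$ and $pm\ge A^2$.

On $F_1$, inequality (6.3) gives $\bar Y\ge c\kappa-6\sqrt{B/m}$. For large A this is at least $c_1\kappa$, which proves the first claim.

*Many blocks.* Let $q=1$, and define $F_b$ in the same way for each block. Since $F_b\subset A_b$, Lemma 4(iii) gives $\mathbb P(F_b\cap F_{b'})\le C\omega^2$ for $b\ne b'$. By the second moment inequality,

$$\mathbb P\Big(\bigcup_bF_b\Big)\ge\frac{(B\,\mathbb P(F_1))^2}{B\,\mathbb P(F_1)+CB^2\omega^2}\ge c\min\{1,B\omega\}.\qquad\square$$

**Proof of Theorem 1(b).** Put $x=3\epsilon/c_1$. Choose $\epsilon_0$ and $m_0$ so that $x\le1/80$ and $2A\rho\le1/80$. We show that, for a suitable B,

$$\mathbb P(\bar Y\ge c_1x)\ge c\min\{1,\Psi(x)\}e^{-Cwx^2}. \tag{6.4}$$

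Since $\Psi(\rho)\ge1$ and $w\rho^2\le1$, the right side is bounded below by an absolute constant at $x=2A\rho$. By monotonicity, we may therefore assume $x\ge2A\rho$. Let $\mu=\min\{1/x,\,1/(wx^2)\}$. The assumption implies $mx^2\ge A^2\mu$ and $mx^2\ge4A^2$.

If $\mu\ge8$, take $B=\lfloor\mu/2\rfloor$ and $q=1$. Then $\kappa^{-2}=B(B+w)\le x^{-2}$, so $\kappa\ge x\ge A\sqrt{B/m}$ and Lemma 5 applies. Moreover,

$$B\omega\ge\max\{B^{3/2},\,B\sqrt w\}/\sqrt m\ge c\Psi(x).$$

This gives (6.4).

If $\mu<8$, then $wx^2>1/8$. Take $B=4$ and $q=\lceil8wx^2\rceil$, so that $q\le16wx^2\le w/400$. Then

$$\kappa^{-2}=16+4w/q\le16+1/(2x^2)\le x^{-2},$$

and Lemma 5 applies again. Since $\omega\ge\sqrt{w/m}\ge wx^2\Psi(x)\ge\Psi(x)/8$, we obtain (6.4).

Finally, take $\tau=\epsilon/4$, and take N so large that $m^2/N$ is less than half the right side of (6.4). If $\bar Y\ge3\epsilon$ and the cells are distinct, (6.2) gives $\bar e_{CSV}<\frac12-\epsilon$. □

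**Proof of Theorem 2.** Put $L=1$ if $w\le M$, and $L=1+\log(w/M)$ otherwise. Then $L\le1+2\log(1/\alpha)$. Substituting the definition of $\Delta$ gives

$$w\Delta^2\le L,\qquad \Psi(\Delta)\ge\alpha\,e^{(L-1)/2}/L. \tag{6.5}$$

The second relation is an equality if $w\le M$. Both are equalities if $w>M$ and $\Delta<1$. Also, $\Psi(a\Delta)\le a^{-3/2}\Psi(\Delta)$ for $a\ge1$, and the reverse inequality holds for $a\le1$.

(a) Let a be a large absolute constant. If $a\Delta<1$, these facts and Theorem 1(a) give

$$\mathbb P(\bar e_{true}>\bar e_{CSV}+a\Delta)\le\alpha/2.$$

If $a\Delta\ge1$, this inequality is trivial.

By Jensen's inequality, $\mathbb E\bar e_{RCV}\le e_{opt}$. Replacing one study changes $\bar e_{RCV}$ by at most $2/m$. The bounded differences inequality therefore gives

$$\mathbb P(\bar e_{RCV}>e_{opt}+y)\le e^{-my^2/2},\qquad y>0. \tag{6.6}$$

Since $e_{opt}\le\bar e_{true}$, coverage follows.

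For the length, it suffices to check that $\log(2/\alpha)/m\le C\Delta^2$ when $\Delta<1$. If $w\le M$, then $\Delta^2\ge1/(\alpha^2m)$. If $w>M$, the function $(1+\log(w/M))/w$ is decreasing in w, so $\Delta^2\ge(1+2\log(1/\alpha))/m$.

(b) Apply Theorem 1(b) with $\epsilon=a\Delta$, where now a is so small that $a\le\epsilon_0$ and $Ca^2\le1/4$. By (6.5), the population P from Example 2 satisfies

$$\mathbb P\big(\bar e_{CSV}<\tfrac12-\epsilon\big)\ge c\min\Big\{e^{-L/4},\ a^{-3/2}\alpha\,\frac{e^{L/4-1/2}}{L}\Big\}\ge c\min\Big\{\frac{\sqrt\alpha}2,\ \frac{a^{-3/2}\alpha}3\Big\}.$$

This is at least $4\alpha$ if a and $\alpha_0$ are small enough. We may also assume $m^2/N\le\alpha$.

For an assignment $\sigma$ of signs to the cells, let $Q_\sigma$ be Example 2 with $\xi$ replaced by $\sigma(b,\nu)$. Its mean vector has norm at least $1-2\tau$, so $e_{opt}(Q_\sigma)\le\tau$. Choose $\sigma$ uniformly at random. Conditionally on distinct cells, a sample from $Q_\sigma$ then has the same law as a sample from P. The two unconditional laws are thus within $\alpha$ in total variation.

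It follows that, under P, an honest interval meets $[0,\tau]$ with probability at least $1-2\alpha$. It contains 1/2 with probability at least $1-\alpha$. Hence, with probability at least $\alpha$, its length is at least $\frac12-\tau$ while $\bar G\le\bar e_{CSV}<\frac12-\epsilon$. The difference is at least $\epsilon-\tau=\frac34a\Delta$. □

**Proof of Theorem 3.** We will choose small constants $\lambda,a\in(0,1/4)$ depending on $\eta$. Let

$$B=\lfloor am\rho^2\rfloor=\big\lfloor a\min\{m^{1/3},\sqrt{m/w}\}\big\rfloor,$$

and suppose first that $B\ge1$. Use distinct coordinates $\delta_0,\dots,\delta_B$ and $\delta_1',\dots,\delta_N'$. A study has vector

$$v=\tfrac13\delta_0+\tfrac16\xi\,\delta_b+2\gamma\,\xi'\delta'_\nu ,$$

where $b,\xi,\xi',\nu$ are independent and $\nu$ is uniform on $\{1,\dots,N\}$. The two populations are as follows.

- Under P, the block b is 0 with probability $1-\lambda$ and is otherwise uniform on $\{1,\dots,B\}$. The signs $\xi$ and $\xi'$ are fair.
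- Under Q, we have $b=0$ and $\xi'=1$, and the sign $\xi$ has mean $\theta=\mathbb E_PW/n$, where $W=\sum_{b\ge1}|T_b(n)|$.

Clearly $\theta\le\lambda$. For large m, Lemma 4(ii) with $p=\lambda/B$ gives

$$\tfrac12\sqrt{\lambda B/n}\le\theta\le\sqrt{\lambda B/n}.$$

Since $B\ge am\rho^2/2$, formula (4.1) yields

$$e_{opt}(P)-e_{opt}(Q)=\gamma+\theta/12\ge\gamma+c_\eta\rho.$$

*The curves on a likely event.* Call a sample *regular* if its cells $\nu_j$ are distinct and, under P, none of $A_1,\dots,A_B$ occurs. By Lemma 4(iii), a sample is irregular with probability at most

$$\frac{m^2}N+\frac{3B^{3/2}}{\sqrt{\lambda n}}+4B\sqrt{\frac wn}\ \le\ \frac{m^2}N+\frac{5a^{3/2}}{\sqrt\lambda}+6a. \tag{6.7}$$

Put $X(k)=T_0(k)+\sum_{b\ge1}|T_b(k)|$. Coordinate 0 is positive in every study. In a regular sample, removing a study changes none of the signs in coordinates $0,\dots,B$, and it empties that study's own cell. So throughout the window, under either population,

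$$1-2e_{CSV}(k)=\frac13+\frac{X(k)}{6k},\qquad e_{RCV}(k)=e_{CSV}(k)-\gamma.$$

For $j>n$, let $\zeta_j=-\xi_j$ if $b_j\ge1$ and $T_{b_j}(j-1)<0$, and let $\zeta_j=\xi_j$ otherwise. In a regular sample,

$$X(k)=X(n)+\sum_{n<j\le k}\zeta_j.$$

The curves in the window are therefore the same function of $(X(n),\zeta_{n+1},\dots,\zeta_m)$ under both populations. It remains to couple these variables.

*The increments.* The $\zeta_j$ are i.i.d. signs independent of $X(n)$. Their mean is 0 under P and $\theta$ under Q. By Pinsker's inequality, their joint laws differ in total variation by at most $\theta\sqrt w\le\sqrt{2\lambda}$.

*The starting value.* Under P, mark the studies with $b\ge1$. Under Q, generate $\xi$ by marking a study with probability $\lambda$, giving it a sign of mean $\theta/\lambda$ if it is marked and a fair sign otherwise. Use the same marks for both populations.

Among the first n studies, let $n_0$ be the number that are unmarked. Then $X(n)$ is a sum of $n_0$ fair signs plus a conditionally independent term. This term is W under P, and under Q it is the sum $W'$ of the marked signs.

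Both W and $W'$ have the parity of $n-n_0$, and both have mean $n\theta$. Deleting a study changes either of them by at most the indicator of its mark, so the Efron–Stein inequality bounds both variances by $\lambda n$. Hence $\mathbb E|W-W'|\le2\sqrt{\lambda n}$.

By unimodality, shifting a sum of $n_0$ fair signs by $2j$ changes its law by at most $|j|/\sqrt{n_0}$ in total variation. The two laws of $X(n)$ therefore differ by at most

$$\mathbb P(n_0<n/2)+\frac{\mathbb E|W-W'|}{2\sqrt{n/2}}\le2\lambda+\sqrt{2\lambda}.$$

A maximal coupling now makes the curves agree, with gap $\gamma$, except with probability at most $2\lambda+2\sqrt{2\lambda}$ plus twice (6.7). Choose $\lambda$, then a, then N so that this total is at most $\eta$.

If $B=0$, then $\rho<(am)^{-1/2}$. Take $b=0$ under P as well, and set $\theta=\lambda/\sqrt m\ge\lambda\sqrt a\,\rho$. The two laws of $(\xi_1,\dots,\xi_m)$ differ by at most $\lambda$ in total variation, and the same conclusion follows.

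For the last assertion, observe that the two samples produce the same interval when the coupling succeeds. With probability at least $1-2\alpha-\eta$, the coupling succeeds and that interval contains both values of $e_{opt}$. □

**Proof of the Corollary.** Let $\Lambda_k=\ell(h_{k-1},Z_k)\in[0,1]$. Its conditional mean is $e_{true}(k)$ given $Z_1,\dots,Z_{k-1}$, and it is $e_{CSV}(k)$ given $\mathcal G_k$. Thus

$$w(\bar e_{true}-\bar e_{CSV})=\sum_k\big(e_{true}(k)-\Lambda_k\big)+\sum_k\big(\Lambda_k-e_{CSV}(k)\big)$$

is the sum of a forward and a reverse martingale. By Hoeffding's lemma and the Cauchy–Schwarz inequality, its moment generating function at $\lambda$ is at most $e^{\lambda^2w/2}$. With $w=m/2$, this gives

$$\mathbb P(\bar e_{true}>\bar e_{CSV}+y)\le e^{-my^2/4}.$$

Combining this with (6.6), the interval $I_i$ contains both $e_{opt}$ and $\bar e_{true}$ except with probability $\alpha/(i(i+1))$. These probabilities sum to $\alpha$, and $\bar e_{true}$ is the error of the randomized classifier.

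Finally, by Theorem 3 of Chang and Geman, both curves converge in probability to $e_{opt}$. They are bounded, so $\mathbb E\bar G\to0$. The length of $I_i$ therefore tends to zero in probability, and the rule stops almost surely. □
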